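# DAL Under Supervision: A Short Proof of the Regret Bound for Piecewise Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Gerogiannis, Huang, Bose and Veeravalli on Detection Augmented Learning (DAL) for piecewise stationary bandits. The proof compares DAL with a supervised copy whose restarts are never early and never late. The copy's regret follows directly from the stationary guarantee, and a union bound shows that the two runs usually coincide. One argument covers parametric, kernelized and contextual bandits. It also allows shorter gaps between changes and reduces the dependence on the smallest context probability $s$ from $1/s^2$ to $1/s$.

## 1. Introduction

Bandit problems describe repeated decisions in which only the outcome of the chosen action is seen. In round $t\in[T]$, a learner observes a context $C_t\sim\mathcal P_t$ from a finite set $\mathcal C$ and plays $A_t\in\mathcal A\subseteq\mathbb R^d$. It receives the reward $X_t(A_t)$, which is $f_t(C_t,A_t)$ plus centered sub-Gaussian noise. Its dynamic regret against a policy class $\Pi$ is

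$$R_T=\mathbb E\sum_{t=1}^T\Big[\max_{\pi\in\Pi}f_t(C_t,\pi(C_t))-f_t(C_t,A_t)\Big].$$

This is the model of contextual bandits (CBs). Parametric bandits (PBs) and kernelized bandits (KBs) have $|\mathcal C|=1$. Throughout, $T\ge3$, and $\bar\Delta$ is a constant bounding every gap $|f_t(c,a)-f_t(c,a')|$.

A piecewise stationary (PS) environment has $N_T$ fixed, unknown change-points and $K:=N_T+1$ segments $[\nu_{k-1},\nu_k)$, where

$$1=\nu_0<\nu_1<\dots<\nu_K=T+1.$$

The data $(C_t,X_t(\cdot))$ are independent across rounds and identically distributed within each segment.

One approach to PS bandits is to restart a stationary learner whenever a change detector raises an alarm (Liu et al., 2018; Cao et al., 2019). Besson et al. (2022) avoid knowledge of $N_T$ by raising the exploration rate after each restart. Huang et al. (2025) treat both learner and detector as black boxes for multi-armed bandits. DAL (Gerogiannis et al., 2025) carries this reduction to general bandits, and an extended version applies the same methodology to further feedback models (Gerogiannis et al., 2026).

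The established analysis studies the actual algorithm on the event that its earlier restarts were timely. Cao et al. (2019) do this through a renewal recursion. Li et al. (2026) use an oracle that restarts at the true change-points as a benchmark, and also condition on earlier successes. The proof for DAL invokes Huang et al. (2025) for PBs and KBs. For CBs, it uses two nested families of good events, conditions further on sample counts, and needs an independence argument to apply the stationary guarantee on a good event.

We instead modify the algorithm so that its restarts are always timely. Comparing two processes that agree until a failure is a standard device, known in cryptography as the difference lemma (Shoup, 2004). Related bandit arguments for a single stationary segment appear in Cao et al. (2019, Lemma 1) and Gulati et al. (2026). Madhusudanarao and Singh (2026) track the first false alarm or missed deadline in a control problem. The closest work is Huang et al. (2025), whose division of the regret into learning, exploration, delay and failure we keep.

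**Contributions.** We prove Theorem 4.8 of Gerogiannis et al. (2025) without conditioning on successful detection, without a recursion over change-points, and without a separate case for CBs. In our supervised run the learner is never interrupted before the next change, so its guarantee applies as stated. The only outside results used are two binomial tail bounds.

## 2. The DAL Framework

We recall the three components of DAL. An *epoch* is the stretch of rounds between consecutive restarts.

**Non-Stationarity Detector.** A detector $\mathcal D$ reads a list of rewards and decides whether to raise an alarm.

**Forced Exploration.** Fix a covering set $\mathcal A_{\rm e}=\{a^{(1)},\dots,a^{(N_{\rm e})}\}\subseteq\mathcal A$ and frequencies $\alpha_k$. Epoch $k$ plays each covering action once every $w_k:=\lceil N_{\rm e}/\alpha_k\rceil$ rounds. There is one history for each of the $M:=|\mathcal C|N_{\rm e}$ pairs in $\mathcal C\times\mathcal A_{\rm e}$.

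**Bandit Algorithm.** The remaining rounds go to a stationary algorithm $\mathcal B$, which sees only its own rounds. Under the law of any one segment, a fresh copy has expected regret at most $R_{\mathcal B}(n)$ over its first $n\le T$ rounds. The function $R_{\mathcal B}$ is nonnegative, increasing and concave.

> **Algorithm 1 (DAL).** Start with $\tau=0$, $k=1$ and empty histories. In round $t$:
>
> 1. Observe $C_t$ and set $i=((t-\tau-1)\bmod w_k)+1$.
> 2. If $i>N_{\rm e}$, run $\mathcal B$ for one step.
> 3. Otherwise, play $a^{(i)}$ and append the reward to the history of $(C_t,a^{(i)})$. If $\mathcal D$ raises an alarm on that history, *restart*: reset $\mathcal B$, clear all histories, and set $\tau\leftarrow t$, $k\leftarrow k+1$.

## 3. Theoretical Insights

### 3.1. On Effective Detection

The covering set must expose every change. That is, for some constant $\Delta_{\rm c}>0$, each change-point $\nu_k$, $k\in[N_T]$, has a *witness*: a pair $(c,a)\in\mathcal C\times\mathcal A_{\rm e}$ whose mean shifts by at least $\Delta_{\rm c}$ at $\nu_k$, and whose context has positive probability in both adjacent segments.

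The positivity requirement is automatic in PBs and KBs. For CBs, the original proof uses it implicitly, and Gerogiannis et al. (2026) ensure it by assuming a common support. We write

$$s:=\min\{\mathcal P_t(c):\mathcal P_t(c)>0\}.$$

The next property spells out the original theorem's hypothesis on the detector. Let $\tau_{\mathcal D}$ be the index of the first alarm on a stream of independent rewards with laws from the model.

**Property 3.1.** There are positive integers $m_{\mathcal D},\ell_{\mathcal D}$ with $m_{\mathcal D}+\ell_{\mathcal D}=\mathcal O(\log T+\log(1/\delta_{\rm F})+\log(1/\delta_{\rm D}))$ such that:

- **(F)** If the stream is i.i.d., then $\mathbb P(\tau_{\mathcal D}\le T)\le\delta_{\rm F}$.
- **(L)** If its law changes once, at an index $\nu\in[m_{\mathcal D}+1,T-\ell_{\mathcal D}]$, with a mean shift of at least $\Delta_{\rm c}$, then $\mathbb P(\tau_{\mathcal D}\ge\nu+\ell_{\mathcal D})\le\delta_{\rm D}$.

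### 3.2. On Regret in Piecewise Stationary Environments

We define the detection windows directly by the number of exploration cycles needed to collect enough samples.

**Definition 3.2.** For $n\ge1$, let

$$g(n):=\min\{j:\mathbb P(\mathrm{Bin}(j,s)<n)\le1/T\}.$$

Set $m_k:=w_k\,g(m_{\mathcal D})$ and $\ell_k:=w_k\,g(\ell_{\mathcal D})$.

**Assumption 3.3.** If $N_T\ge1$, then $\nu_1\ge m_1$, and $\nu_k-\nu_{k-1}\ge\ell_{k-1}+m_k$ for $2\le k\le N_T$.

The original separation assumption is the same with $g$ replaced by a function $h$. In PBs and KBs, $h(n)=n$. In CBs,

$$h(n)=\left\lceil\frac ns+\frac{\log T}{4s^2}+\sqrt{\frac{n\log T}{2s^3}+\frac{\log^2T}{16s^4}}\right\rceil.$$

By the following proposition, the original assumption implies ours.

**Proposition 3.4.** *For all $n\ge1$, we have $n\le g(n)\le\min\{h(n),\lceil(2n+8\log T)/s\rceil\}$.*

We now state an explicit regret bound, followed by its original asymptotic form. All proofs are in the Appendix.

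**Theorem 3.5.** *Run DAL with a covering set as in Section 3.1, a detector satisfying Property 3.1, and*

$$\alpha_k=\frac{\sqrt{kM}}{2\sqrt T\log^2T},\qquad\delta_{\rm F}=\delta_{\rm D}=T^{-\eta},$$

*where $\eta\ge1$ is fixed. Under Assumption 3.3,*

$$R_T\le K\,R_{\mathcal B}(T/K)+\bar\Delta\left(6+\frac{8g(\ell_{\mathcal D})\log^2T}{|\mathcal C|}\right)\sqrt{MKT}.$$

**Corollary 3.6** (Theorem 4.8 of Gerogiannis et al., 2025). *Suppose also that $R_{\mathcal B}(n)=\tilde{\mathcal O}(\kappa\sqrt n)$ with $\kappa=d^p\gamma_T^q(|\mathcal A|\log|\Pi|)^r$, where $p,q,r\ge0$ and $\gamma_T$ is the maximum information gain. Then, for $N_T\ge1$,*

$$R_T=\tilde{\mathcal O}\Big(\kappa\sqrt{N_TT}+\sqrt{|\mathcal C|N_{\rm e}N_TT}\Big).$$

*The hidden dependence on $s$ is a factor $1+1/(s|\mathcal C|)$ on the second term. For $N_T=0$, replace $N_T$ by $1$.*

The original theorem also hides a dependence on $s$. Its proof charges $\sum_kw_kh(\ell_{\mathcal D})$ rounds to delay, which gives $1/(s^2|\mathcal C|)$ in place of our $1/(s|\mathcal C|)$. Our factor is an absolute constant in PBs and KBs, and in CBs with $s=\Omega(1/|\mathcal C|)$.

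### 3.3. On Rare Contexts

Neither the dependence on $s$ nor the positivity requirement on witnesses can be removed, so both belong to any correct reading of the original theorem. This fact is not used in the proof of Theorem 3.5.

**Proposition 3.7.** *For large $T$, there are examples with $|\mathcal C|=N_{\rm e}=2$, $N_T=1$ and $R_{\mathcal B}(n)=\mathcal O(\sqrt n)$ that satisfy Property 3.1 and the original separation assumption, and in which DAL, tuned as above, behaves as follows.*

1. *The change has a witness, $s=T^{-1/5}$, and $R_T=\Omega(\sqrt T/s)$.*
2. *A monitored mean shifts by $1$ in a context absent before the change, $s=1$, and $R_T=\Omega(T)$.*

## 4. Summary and Outlook

The regret of DAL is at most that of a run with timely restarts, plus $\bar\Delta T$ times the probability that enforcing timeliness changes anything. Each quantity can be bounded one epoch at a time. Like the original theorem, our result requires separated, detectable changes, and it gives no guarantee for drifting environments.

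## References

- Besson, L., Kaufmann, E., Maillard, O.-A., and Seznec, J. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 2022.
- Cao, Y., Wen, Z., Kveton, B., and Xie, Y. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. *AISTATS*, 2019.
- Gerogiannis, A., Huang, Y.-H., Bose, S., and Veeravalli, V. V. DAL: A practical prior-free black-box framework for piecewise stationary bandits. arXiv:2501.19401, 2025. Numbering follows the ICML 2026 version.
- Gerogiannis, A., Huang, Y.-H., Bose, S., and Veeravalli, V. V. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782, 2026.
- Gulati, M., Wang, K., and Au, W. When may a bandit leave its anchor? E-process-authorized Thompson sampling under non-stationarity. arXiv:2610.03646, 2026.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
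- Huang, Y.-H., Gerogiannis, A., Bose, S., and Veeravalli, V. V. Detection augmented bandit procedures for piecewise stationary MABs: A modular approach. arXiv:2501.01291, 2025.
- Li, K.-T., Lin, C.-C., Hsieh, P.-C., and Huang, Y.-C. A modularized framework for piecewise-stationary restless bandits. *AISTATS*, 2026.
- Liu, F., Lee, J., and Shroff, N. A change-detection based framework for piecewise-stationary multi-armed bandit problem. *AAAI*, 2018.
- Madhusudanarao, A. Ch., and Singh, R. Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation. arXiv:2610.10250, 2026.
- Mitzenmacher, M., and Upfal, E. *Probability and Computing*. Cambridge University Press, 2005.
- Shoup, V. Sequences of games: A tool for taming complexity in security proofs. Cryptology ePrint Archive, Paper 2004/332, 2004.

## A. Theoretical Results

### A.1. Proof of Proposition 3.4

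Fewer than $n$ trials cannot give $n$ successes, so $g(n)\ge n$. Equality holds when $s=1$, which covers PBs and KBs. For $Y\sim\mathrm{Bin}(j,s)$ and $u\ge0$, the bounds of Hoeffding (1963) and Chernoff (Mitzenmacher and Upfal, 2005, Theorem 4.5) give

$$\mathbb P(Y\le js-u)\le e^{-2u^2/j},\qquad\mathbb P(Y\le js/2)\le e^{-js/8}.$$

In CBs, $j=h(n)$ is the ceiling of the larger root of $(sx-n)^2=\frac x2\log T$. As in the original paper, the first bound with $u=js-n$ yields $\mathbb P(Y<n)\le1/T$. The second bound yields the same conclusion whenever $js\ge2n+8\log T$. ∎

### A.2. Proof of Theorem 3.5

Put $G=\sqrt{MKT}$. If $MK>T$, then $R_T\le\bar\Delta T\le\bar\Delta G$. So assume $MK\le T$. For $k\le K$ we then have $\alpha_k<1$, and hence $N_{\rm e}<w_k\le2N_{\rm e}/\alpha_k$.

**The supervised run.** Run a second copy of DAL on the same data and random seeds, under a supervisor who knows the change-points. In epoch $k$, the supervisor ignores all alarms before round $\nu_k$. For $k<K$, the epoch ends with a restart at the first alarm from round $\nu_k$ on, or at the deadline

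$$z_k:=\min\{\nu_k+\ell_k-1,\,T\},$$

whichever comes first. Call this round $\sigma_k$, and set $\sigma_0=0$ and $\sigma_K=z_K=T$. Since $\nu_k\le\sigma_k\le z_k$ for $1\le k<K$, Assumption 3.3 gives, on every sample path,

$$\nu_{k-1}\le\sigma_{k-1}+1\quad(k\le K),\qquad\sigma_{k-1}+m_k\le\nu_k\le z_k<\nu_{k+1}\quad(k<K).\tag{1}$$

The supervisor *intervenes* if it ignores an alarm, or if it ends an epoch before round $T$ without one. If it never intervenes, both runs play the same actions. Writing $R_T^{\rm sup}$ for the regret of the supervised run, we get

$$R_T\le R_T^{\rm sup}+\bar\Delta T\sum_{k=1}^K\mathbb P(\text{intervention in epoch }k).\tag{2}$$

From here on we consider only the supervised run. To study epoch $k$, condition on the run through the stopping time $\sigma_{k-1}$. This fixes the epoch's exploration schedule and leaves the law of all later data unchanged.

**Bounding the supervised regret.** The unforced rounds strictly between $\sigma_{k-1}$ and $\nu_k$ now form a fixed set, which lies in $[\nu_{k-1},\nu_k)$ by (1). A fresh copy of $\mathcal B$ plays all of them, so their expected regret is at most $R_{\mathcal B}(\nu_k-\nu_{k-1})$.

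Every other round of the epoch is forced or lies in $[\nu_k,z_k]$. An epoch of length $n$ has at most $N_{\rm e}\lceil n/w_k\rceil\le\alpha_Kn+N_{\rm e}$ forced rounds. The interval $[\nu_k,z_k]$ has at most $\ell_k$ rounds, and none if $k=K$. Summing over epochs and using concavity,

$$R_T^{\rm sup}\le K\,R_{\mathcal B}(T/K)+\bar\Delta\Big(\alpha_KT+KN_{\rm e}+\sum_{k<K}\ell_k\Big).\tag{3}$$

**Bounding the intervention probability.** Define the *stream* of $(c,a^{(i)})$ as the sequence of rewards $X_t(a^{(i)})$ at the scheduled rounds

$$t=\sigma_{k-1}+i+jw_k\le T,\qquad j=0,1,\dots,$$

that have $C_t=c$, whether or not the epoch has ended by then. During the epoch, each history is a prefix of its stream. Given the contexts, a stream has independent entries whose law is constant on each segment.

An intervention in epoch $k$ requires one of three events. The last two concern the witness $(c,a^{(i)})$ of $\nu_k$ and arise only when $z_k<T$.

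- *Some stream triggers $\mathcal D$ before round $\nu_k$.* By (1), its entries before $\nu_k$ come from one segment. Applying (F) to each stream, given the contexts, bounds the probability by $M\delta_{\rm F}$.

- *The witness stream has fewer than $m_{\mathcal D}$ entries before $\nu_k$, or fewer than $\ell_{\mathcal D}$ entries in $[\nu_k,z_k]$.* Since $i<w_k$, the $g(m_{\mathcal D})$-th scheduled round for $a^{(i)}$ precedes $\sigma_{k-1}+m_k\le\nu_k$. Another $g(\ell_{\mathcal D})$ are scheduled among the $\ell_k$ rounds of $[\nu_k,z_k]$. By (1), all these rounds lie in the two segments adjacent to $\nu_k$, so each independently has context $c$ with probability at least $s$. The definition of $g$ bounds the probability by $2/T$.

- *The witness stream has both required numbers of entries, but does not trigger $\mathcal D$ by round $z_k$.* Fix any contexts that provide these entries. By (1), the stream up to $z_k$ changes exactly once, at an index $\nu$ satisfying
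$$m_{\mathcal D}+1\le\nu\le\nu_k\le T-\ell_k\le T-\ell_{\mathcal D}.$$
It has at least $\nu+\ell_{\mathcal D}-1$ entries, so the absence of an alarm implies $\tau_{\mathcal D}\ge\nu+\ell_{\mathcal D}$. By (L), the probability is at most $\delta_{\rm D}$.

Since $\eta\ge1$, it follows that

$$\mathbb P(\text{intervention in epoch }k)\le M\delta_{\rm F}+\frac2T+\delta_{\rm D}\le\frac{4M}T.\tag{4}$$

**Combining the bounds.** Substituting (3) and (4) into (2) gives

$$R_T\le K\,R_{\mathcal B}(T/K)+\bar\Delta\Big(\alpha_KT+5MK+g(\ell_{\mathcal D})\sum_{k<K}w_k\Big).$$

Finally, $\alpha_KT\le G$, $MK\le G$, and

$$\sum_{k<K}w_k\le\sum_{k<K}\frac{2N_{\rm e}}{\alpha_k}=\frac{4\sqrt{MT}\log^2T}{|\mathcal C|}\sum_{k<K}\frac1{\sqrt k}\le\frac{8G\log^2T}{|\mathcal C|}.\qquad∎$$

### A.3. Proof of Corollary 3.6

Property 3.1 gives $\ell_{\mathcal D}=\mathcal O(\log T)$, so $g(\ell_{\mathcal D})=\mathcal O(s^{-1}\log T)$ by Proposition 3.4. Also, $K\,R_{\mathcal B}(T/K)=\tilde{\mathcal O}(\kappa\sqrt{KT})$. Substitute both into Theorem 3.5 and use $K\le2\max\{N_T,1\}$. ∎

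### A.4. Proof of Proposition 3.7

Take noiseless rewards in $[0,1]$, $\mathcal C=\{1,2\}$, $\mathcal A=\mathcal A_{\rm e}=\{0,1\}$ and $\nu_1=\lceil T/2\rceil$. Let $\Pi$ contain all policies, so that every round has nonnegative regret.

Let $\mathcal D$ raise an alarm when a history contains two different values. It satisfies Property 3.1 with $m_{\mathcal D}=\ell_{\mathcal D}=1$. Here $w_1=\lceil2\sqrt T\log^2T\rceil$, so the separation condition $w_1h(1)\le\nu_1$ holds for large $T$ whenever $s\ge T^{-1/5}$.

Let $\mathcal B_0$ try both actions once in each context and then play the better one. Its stationary regret is at most $2$.

*Part 1.* Set $\mathcal P_t(2)=s=T^{-1/5}$, $f_t(1,a)=a$ and $f_t(2,a)=\mathbf 1\{t\ge\nu_1\}$. Let $\mathcal B$ follow $\mathcal B_0$ until some pair returns two different rewards, and play $0$ thereafter. Its stationary regret is still at most $2$.

No alarm occurs before $\nu_1$. Let $J$ consist of the $n=\lfloor\sqrt T/s\rfloor$ rounds starting at $\nu_1$. A restart in $J$ requires context $2$ in a forced round of the first epoch's schedule. This has probability at most $s(2n/w_1+2)=o(1)$.

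Since $sn\to\infty$ and $s\to0$, with probability $1-o(1)$ the unforced rounds of that schedule show:

- context $2$ at least twice before $\nu_1$;
- context $2$ at least once in the first half of $J$;
- context $1$ at least $n/4$ times in the second half of $J$.

When these hold and there is no restart in $J$, the learner plays $0$ in all those context-$1$ rounds. Hence $R_T=\Omega(n)$.

*Part 2.* Let $C_t=1$ before $\nu_1$ and $C_t=2$ from $\nu_1$ on. Set $f_t(1,a)=0$ and $f_t(2,a)=a\,\mathbf 1\{t\ge\nu_1\}$. Every history is constant, so DAL never restarts.

Let $\mathcal B$ follow $\mathcal B_0$ with one exception: if its first $\lceil T/4\rceil$ contexts are all $1$ and it later sees context $2$ twice in a row, it plays $0$ thereafter. In a stationary environment with $\mathcal P(2)=x$, the exception has probability at most $Tx^2e^{-xT/4}\le9/T$. The stationary regret is therefore at most $11$.

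In the given environment, only $o(T)$ rounds are forced, so the exception occurs at the learner's second round after the change. It then loses $1$ in each of its remaining $T/2-o(T)$ rounds. ∎
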